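\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}

\title{Memory-Sample Tradeoffs for a Single Regression Coefficient:\\ One Costs Half as Much as All}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much memory is needed to learn a single coefficient of a linear regression from a stream. The examples are pairs $(a,\ip{a}{x}+\eta)$, where $a$ is a standard Gaussian vector in $\R^d$, $\norm{x}\le1$, and the noise $\eta$ is small compared with the target error $\eps$. Writing down all of $x$ takes about $d\log_2(1/\eps)$ bits, and writing down $x_1$ takes about $\log_2(1/\eps)$. We show that, with $\eps^{-o(1)}$ examples, the memory necessary and sufficient to learn $k$ coefficients is
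\[
(1+o(1))\max\Big\{k,\frac{d-1}{2}\Big\}\log_2\frac1\eps ,
\]
provided that $\log(1/\eps)\gg d\log d$. Thus one coefficient costs as much as half of them, and no more. For one coefficient and $n\le\eps^{-2}$ examples, we determine the leading term of the tradeoff to be $\frac{d-1}{2}\log_2\frac{1}{\eps\sqrt n}$. The lower bound comes from the smoothing property of the Radon transform. The matching algorithm holds half of the digits of $x$ before it reads an example, and overwrites them with half of the digits of that example. In the model of Sharan, Sidford and Valiant, our lower bound shows that learning one coefficient to error $2^{-d/6}$ requires $\Omega(d^2)$ bits or $2^{\Omega(d)}$ examples. If the Gaussian features are replaced by random signs, $O(d\log d)$ bits and $O(d^2)$ examples suffice.
\end{abstract}

\section{Introduction}

How much must a learner remember about parameters that it does not care about? A regression is often run for the sake of one number, such as a treatment effect or the prediction at one point. The other coefficients matter only because they contaminate every label. The answer is short, so the size of the output puts almost no constraint on the memory.

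The known memory-sample tradeoffs for regression with small error concern the whole vector. Following the work of \citet{raz16,raz17} on parities, \citet{ssv} showed that a learner with $d^2/4$ bits needs $\Omega(d\log\log(1/\eps))$ Gaussian examples to recover $x\in\R^d$ to sufficiently small error $\eps$. \citet{oai} improved this to $\Omega(d\log(1/\eps))$, even for exact labels, which matches the randomized Kaczmarz method \citep{sv}. For the whole vector there is nothing to ask below about $d\log(1/\eps)$ bits, since the answer no longer fits in memory. For one coefficient, the whole range from $\log(1/\eps)$ to $d\log(1/\eps)$ bits is in question.

\medskip
We locate the threshold in this range, and it lies at neither end. Consider independent examples $(a,b)$ with $a\sim N(0,I_d)$ and $b=\ip ax+\eta$. The noise $\eta$ is independent of $a$ and has any fixed distribution with $|\eta|\le\eps/128$; exact labels are allowed. Let $M_k(\eps,n)$ be the least number of bits with which a learner can read $n$ examples and then, for every $x$ with $\norm x\le1$, output all of $x_1,\dots,x_k$ to within $\pm\eps$ with probability at least $2/3$. Logarithms are in base two, $d\ge2$, $\eps\le1/16$, and
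\[
L=\log(1/\eps),\qquad \Delta=\sqrt{dL\log(dL)}+d\log(dL).
\]
Note that $\Delta=o(L)$ whenever $L/(d\log d)\to\infty$, for instance when $d$ is fixed and $\eps\to0$. All implied constants in this paper are absolute.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $1\le k\le d$ and $n\ge2^{C\Delta}$,
\[
M_k(\eps,n)=\max\Big\{k,\frac{d-1}{2}\Big\}\log\frac1\eps\ \pm\ O(d\log n).
\]
In particular, if also $n=\eps^{-o(1)}$, then $M_k(\eps,n)=(1+o(1))\max\{k,\frac{d-1}2\}\log\frac1\eps$.
\end{thm}

By rotation invariance, the case $k=1$ covers the prediction $\ip cx$ at any fixed unit vector $c$. Polynomially many examples do reduce the memory, at a rate that we also determine.

\begin{thm}\label{thm:tradeoff}
There is an absolute constant $C$ such that, for all $d\ge3$ and $2^{C\Delta}\le n\le\eps^{-2}$,
\[
M_1(\eps,n)=\frac{d-1}{2}\log\frac{1}{\eps\sqrt n}\ \pm\ O(\log n+d\Delta).
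\]
\end{thm}

When $d\to\infty$ and $\Delta=o(L)$, the error term is $o(dL)$ over the whole range of $n$. The standard approach to one coefficient computes a coarse estimate of all of $x$ and then removes the bias in its first coordinate by averaging. This takes about $d\log\frac1{\eps\sqrt n}$ bits, which is twice the optimum.\footnote{Let $d\ge3$ and let $1\le\ell\le L$ be an integer. Follow the Kaczmarz step $z\leftarrow z+(b-\ip az)a/\norm a^2$ by clipping to $[-1,1]^d$ and unbiased rounding to a grid of spacing $2^{-\ell}/d$. This takes a mean squared error $e$ to at most $(1-1/d)e+O(4^{-\ell}/d)$. Hence $O(d\ell)$ steps give mean squared error $O(4^{-\ell})$, using $d\ell+O(d\log d)$ bits. On a fresh example, $z_1+a_1(b-\ip az)$ has mean $x_1$ and variance $O(4^{-\ell})$, so averaging over $O(4^{-\ell}\eps^{-2})$ examples gives error $\eps$.}

Our lower bound does not need $L\gg d\log d$. In the model of \citet{ssv} it gives the same dichotomy as for parities: quadratic memory or exponentially many examples. The dichotomy disappears if the features are Boolean.

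\begin{thm}\label{thm:sep}
Let $\eta$ be uniform on $[-\delta,\delta]$ with $\delta=2^{-d/5}$, and let $32\delta\le\eps\le1/16$. Consider the task of finding $x_1$ to within $\pm\eps$ with probability at least $2/3$, for every unit vector $x$.
\begin{enumerate}
\item[(a)] If $a\sim N(0,I_d)$, then any learner with $M$ bits needs at least $\eps^{-2}\,2^{-4M/d}/d^{O(1)}$ examples.
\item[(b)] If $a$ is uniform on $\{-1,1\}^d$, then $O(d\log d)$ bits and $O(d\log(d/\eps))$ examples suffice.
\end{enumerate}
\end{thm}

For example, at $\eps=2^{-d/6}$ a learner with $d^2/24$ bits needs $2^{d/6}/d^{O(1)}$ Gaussian examples. Unlike the bounds for parities, this memory bound is not superlinear in the size of an example, because a Gaussian vector written to precision $\eps$ itself occupies about $dL$ bits. What it shows is that the low-order digits of the features cannot be discarded.

\subsection{Further Directions}

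We do not determine the leading constant when $L=O(d\log d)$, which includes the range of Theorem~\ref{thm:sep}. For $\log d\ll L=O(d\log d)$, our lower bound and the standard approach differ by a factor of two in memory. Our algorithm waits for examples that are nearly parallel to a coordinate axis, and these are exponentially rare in $d$. We suspect that the saving is lost when such examples are unaffordable.

\begin{conjecture}
If $L/\log d\to\infty$, $L\le d$ and $n=\eps^{-o(1)}$, then $M_1(\eps,n)\ge(1-o(1))\,dL$.
\end{conjecture}

For fixed $d$, our algorithm reads $\exp(O(\sqrt{L\log L}))$ examples, whereas the Kaczmarz method reads $O(L)$. It would be interesting to know whether the constant $(d-1)/2$ can be reached with $\mathrm{poly}(L)$ examples. For Boolean features, we do not know whether the $O(d\log d)$ bits in Theorem~\ref{thm:sep} are necessary.

\subsection{Related Work}

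The closest results are those of \citet{ssv}, whose model we use, and \citet{oai}. Both bound the progress of a branching program towards the whole vector through high moments of random projections, and their sample lower bounds are at most of order $dL$. We do not use either result. Memory bounds are also known for sparse noisy regression \citep{sd} and for finding a linear predictor that fits a finite stream \citep{dks}. We know of no earlier work on the memory needed for one coefficient at high precision.

Our lower bound limits what each transition reveals and then adds up over time, as is done with Fisher information under communication constraints by \citet{bho}. Their bounds assume control of the score of an observation, and an exact linear equation has no score. We use instead the classical fact that the Radon transform gains $(d-1)/2$ derivatives in $L^2$ \citep[Chapter~II]{natterer}. This plays a role similar to that of the two-source extractor property in \citet{grt}. We prove the version that we need, for arbitrary distributions of directions, by a standard almost-orthogonality argument. We combine it with a variant of the inequality of \citet{glaeser} for nonnegative functions.

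Our algorithm recovers a number $z$ from rough values of $2^tz \bmod 1$, which is the classical part of the phase estimation procedure of \citet{kitaev}. \citet{wwd} use this procedure for streaming estimation of a scalar mean, letting the answer grow into the space released by a shrinking counter. Our outer loop is scheduled in the same way. The new ingredient is the recursive procedure of Section~\ref{sec:probe}, which measures these phases in half of the expected memory.

The algorithm for integer features keeps a bounded integer residual while the precision grows. That idea is from exact linear algebra \citep{dixon,wan}, and \citet{lny} use it to solve integer systems in linear space when the input can be reread. Our version sees each equation once, and keeps the residual bounded by the usual greedy choice of signs from vector balancing.

\section{Setup and Proof Overview}

\subsection*{Branching Programs for Learning}

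A learner with $M$ bits and $n$ examples is a branching program with layers $0,\dots,n$, each having at most $w=2^M$ vertices. Layer $0$ has a single vertex. Each vertex $v$ outside the last layer has a measurable transition rule $f_v$, possibly using fresh randomness, which maps an example $(a,b)$ to a vertex of the next layer. Each vertex of the last layer is labeled with an output. As in \citet{ssv}, only the state kept between examples is charged. Allowing the program to halt early would change the memory by at most $\log(n+1)$ bits, which affects none of the three theorems.

\subsection*{Setup}

The lower bound applies to any distribution of $a$ and any independent noise. It depends on the distribution only through
\[
\varphi(\kappa)=\sup_{\mathcal L}\ \Pr\big[\operatorname{dist}(a,\mathcal L)\le\kappa\norm a\big],
\]
where $\mathcal L$ ranges over the lines through the origin. For Gaussian features,
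\begin{equation}\label{eq:cap}
\varphi(\kappa)\le\kappa^{d-1}.
\end{equation}
Indeed, $\operatorname{dist}(a,\mathcal L)^2/\norm a^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ distribution. Its density is an increasing multiple of the $\mathrm{Beta}(\frac{d-1}2,1)$ density, so its distribution function at $t$ is at most $t^{(d-1)/2}$.

\subsection*{Proof Overview}

For the lower bound, regard the probability $p_{vu}(x)$ of moving from $v$ to $u$ as a function of $x$. It is an average over $a$ of functions of $\ip ax$, which are known as ridge functions. The Fourier transform of a ridge function lives on a line. Far from the origin these lines barely overlap, so for Gaussian features the part of $p_{vu}$ above frequency $1/\kappa$ has size about $\kappa^{(d-1)/2}$ in $L^2$. Summing over the destinations $u$ costs a factor $\sqrt w$, and taking the worst source $v$ costs another. So when $w\ll\kappa^{-(d-1)/2}$, all transitions are smooth at scale $\kappa$ near a typical $x$. Moving $x_1$ by $\eps$ then changes each transition by about $(\eps/\kappa)^2$ in squared Hellinger distance, and $(\kappa/\eps)^2$ examples are needed to notice.

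The two factors of $\sqrt w$ suggest what a matching algorithm should do. It should use its whole memory to describe $x$ just before an example, and its whole memory to describe that example just afterwards. To see how this helps, consider computing $\ip\xi x \bmod 1$ for a large vector $\xi$ that is visible for only one step. A digit of $\xi_m$ with place value $2^j$ interacts only with the digits of $x_m$ near position $j$. Earlier digits contribute integers, and much later ones contribute very little. So at each position it is enough either to know the digits of $x$ beforehand or to record the digits of $\xi$ for later. We do the first for half of the positions and the second for the other half, in the same memory.

It remains to learn those digits of $x$, and to process the recorded digits of $\xi$, while the memory is already occupied. For this we interleave the two halves in short blocks. An example that is nearly parallel to an axis reduces a computation at one pair of blocks to the same kind of inner product on the lower blocks. This gives a recursion in which each pair of blocks needs only one block of memory.

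\section{Notation}

We write $e_1,\dots,e_d$ for the standard basis and $V_d$ for the volume of the unit ball. The ball contains a cube of side $2/\sqrt d$, so $V_d\ge(2/\sqrt d)^d$. We say that $y$ \emph{approximates $z$ modulo one with error $e$} if $y-z$ is within $e$ of an integer. A $p$-bit number is a multiple of $2^{-p}$ in $[0,1)$.

Let $P_x$ be the distribution of the computation path when the true vector is $x$; this makes sense for every $x\in\R^d$. For distributions on a finite set, let $H^2(P,P')=\sum_u(\sqrt{P(u)}-\sqrt{P'(u)})^2$. By Cauchy--Schwarz, the total variation distance is at most $H(P,P')$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi i\ip\xi x}dx$.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:tradeoff}}

\subsubsection*{Lower Bounds}

The following lemma, proved in Section~\ref{sec:paths}, says that a narrow program behaves almost identically on nearby vectors.

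\begin{lem}\label{lem:paths}
Let $0<\tau\le\kappa\le1$, and let $x$ be uniform on a subset of the unit ball of volume at least $\beta V_d$. For any distribution of features and noise, and any program of length $n$ and width $w$,
\[
\E_x\,H^2(P_x,P_{x+\tau e_1})\le C_0\,n\Big(\frac{\tau^2}{\kappa^2}+w\sqrt{(3d)^d\varphi(\kappa)/\beta}\Big),
\]
where $C_0$ is an absolute constant.
\end{lem}

\begin{prop}\label{prop:lower}
For any distribution of features and noise, suppose that a program with $M$ bits and $n$ examples finds $x_1$ to within $\pm\eps$ with probability at least $2/3$, for every $x$ in the unit ball. Then, for an absolute constant $C_1$,
\[
M\ge\frac12\log\frac1{\varphi(C_1\eps\sqrt n)}-\log n-O(d\log d).
\]
\end{prop}

\begin{proof}
Let $\tau=3\eps$ and $\kappa=C_1\eps\sqrt n$, where $C_1\ge3$ is large enough that $C_0n\tau^2/\kappa^2\le1/18$. If $\kappa>1$ then $\varphi(\kappa)=1$ and there is nothing to prove. Otherwise take $x$ uniform on the ball of radius $1/2$, so that $\beta=2^{-d}$. Both $x$ and $x+\tau e_1$ lie in the unit ball, and no output is correct for both. Hence $H^2(P_x,P_{x+\tau e_1})\ge1/9$. Lemma~\ref{lem:paths} now gives $C_0nw\sqrt{(6d)^d\varphi(\kappa)}\ge1/18$, and we take logarithms.
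\end{proof}

Together with \eqref{eq:cap}, this shows that
\[
M_k(\eps,n)\ge M_1(\eps,n)\ge\frac{d-1}2\log\frac1{\eps\sqrt n}-\log n-O(d\log d),
\]
which is the lower bound in Theorem~\ref{thm:tradeoff}. In addition, the cubes of side $2\eps$ around the possible outputs must cover $[-1/\sqrt k,1/\sqrt k]^k$. Therefore $M_k(\eps,n)\ge kL-\frac k2\log k$. Since $\log n\ge C\Delta\ge\log d$, these two bounds give the lower bound in Theorem~\ref{thm:main}.

\subsubsection*{Upper Bounds}

Both algorithms are built from a procedure that we call a \emph{probe}, constructed in Section~\ref{sec:probe}.

\begin{lem}\label{lem:probe}
Let $a\sim N(0,I_d)$ and $|\eta|\le\eps/128$. Let $i\in[d]$, let $h\ge0$ and $-2\le t\le\lceil L\rceil$ be integers, and let $s=\pm2^t$. There is a procedure that uses $\frac{d-1}2t+O(h+d\Delta)$ bits, reads $2^{O(\Delta)}$ examples in expectation, and returns an $(h+O(\Delta))$-bit number congruent modulo one to
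\[
s\,x_i+Z+Z',\qquad\text{where } |Z|\le1/32 \text{ and } |Z'|\le2^{-h}/64 .
\]
For each fixed $x$, the distribution of $Z$ is the same for $s$ and for $-s$.
\end{lem}

We call $s$ the \emph{frequency} of the probe, and take $h=0$ unless stated otherwise. Every probe approximates $sx_i$ modulo one with error $1/16$. Probes are combined by the following step of \citet{kitaev}.

\begin{lem}\label{lem:halve}
Suppose that a $p$-bit number $y$ approximates $2z$ modulo one with error $e\le1/4$, and that $y'$ approximates $z$ modulo one with error $1/16$. Then $y$ and $y'$ determine a $(p+1)$-bit number that approximates $z$ modulo one with error $e/2$.
\end{lem}

\begin{proof}
One of the two antipodal points $y/2$ and $(y+1)/2$ of $\R/\Z$ is within $e/2$ of $z$. It is within $3/16<1/4$ of $y'$, so it is the one closer to $y'$.
\end{proof}

In particular, suppose that we probe $x_i$ at the frequencies $2^Ts,2^{T-1}s,\dots,s$, in this order. We round the first result to three bits, which leaves error $1/8$, and apply Lemma~\ref{lem:halve} after each later probe. We call this \emph{$T$-step refinement of $sx_i$}. Between probes it keeps a single register, which grows by one bit per step. It ends with a $(T+3)$-bit number that approximates $sx_i$ modulo one with error $2^{-T-3}$.

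\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\ell=\lceil L\rceil$. We run $(\ell+2)$-step refinement of $x_i/4$ for all $i\le k$ in lockstep: for $t=\ell,\ell-1,\dots,-2$, we probe $x_1,\dots,x_k$ one after another at frequency $2^t$. Since $|x_i/4|\le1/4$, the final registers determine each $x_i$ to within $2^{-\ell-3}\le\eps$. At stage $t$, the $k$ registers and the one active probe occupy at most
\[
k(\ell-t+3)+\frac{d-1}2\,t+O(d\Delta)\le\max\Big\{k,\frac{d-1}2\Big\}L+O(d\Delta)
\]
bits, and $d\Delta=O(d\log n)$. The expected number of examples is $k(\ell+3)2^{O(\Delta)}=2^{O(\Delta)}$. For large $C$, Markov's inequality shows that the algorithm finishes within $n$ examples with probability at least $2/3$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tradeoff}]
Let $2\le h<L$ be an integer, and put $\ell=\lceil L\rceil-h$. Probe $x_1$ at the frequencies $2^\ell$ and $-2^\ell$, with this $h$ in Lemma~\ref{lem:probe}, and subtract the results. Modulo one, the difference is $2^{\ell+1}x_1$ plus two errors. The first has mean zero and absolute value at most $1/16$. The second has absolute value at most $2^{-h}/32$.

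Repeat this $4^h$ times on fresh examples. All the differences are within $1/8$ of $2^{\ell+1}x_1$ modulo one. We can therefore lift each to the real number nearest to the first difference and average the lifts, using $O(h+\Delta)$ further bits. By Chebyshev's inequality, with probability at least $15/16$ the average has error at most $2^{-h}(1/4+1/32)$. After rounding to $h+1$ bits, it approximates $2^{\ell+1}x_1$ modulo one with error $2^{-h}\le1/4$.

Now apply Lemma~\ref{lem:halve} with probes at the frequencies $2^t$ for $t=\ell,\dots,-2$. This determines $x_1$ to within $2^{-h-\ell-1}\le\eps$. As $d\ge3$, the memory at stage $t$ is at most
\[
(\ell-t)+\frac{d-1}2\,t+O(h+d\Delta)\le\frac{d-1}2\,\ell+O(h+d\Delta),
\]
and the same bound holds during the averaging. The expected number of examples is at most $4^h2^{C_2\Delta}$ for an absolute constant $C_2$. Choose $h=\lfloor\frac12(\log n-C_2\Delta)\rfloor-2$. For large $C$, the assumptions on $n$ give $2\le h<L$. The algorithm exceeds $n$ examples with probability at most $1/16$, and $\ell=\log\frac1{\eps\sqrt n}+O(\Delta)$.
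\end{proof}

\section{Constructing Probes with Half the Memory}\label{sec:probe}

In this section we prove Lemma~\ref{lem:probe}. Define a block length $r$, a number $g$ of guard bits, and scales $\Lambda_j$ by
\[
r=\Big\lceil\sqrt{L\log(dL)/d}\,\Big\rceil,\qquad g=\lceil\log(64d(L+2))\rceil,\qquad \Lambda_j=2^{2rj-g}.
\]
We use the \emph{levels} $j\ge0$ with $2rj\le\lceil L\rceil$. For every such level,
\begin{equation}\label{eq:params}
(j+1)\,d\,2^{-g}\le\frac1{64},\qquad (j+1)\log(dL)=O(\Delta),\qquad g=O(\log(dL)),\qquad d(r+g)=O(\Delta).
\end{equation}

A \emph{$(j,i)$-meter} computes $\ip\xi x$ modulo one for a vector $\xi$ that it is shown only once. It has three operations, which are called in the following order.
\begin{enumerate}
\item \textsc{Prepare} reads examples, without knowing $\xi$.
\item \textsc{Load}$(\xi)$ receives a real vector with $\xi_i=0$ and $\|\xi\|_\infty\le\Lambda_j$. It reads no examples, and replaces the state of the meter by a function of that state and $\xi$.
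\item \textsc{Finish} reads further examples, without access to $\xi$. It returns a $(g+3)$-bit number that approximates $\ip\xi x$ modulo one with error $(j+1)d2^{-g}$.
\end{enumerate}
The error bound must hold whenever the operations terminate. A $(0,i)$-meter stores nothing and returns $0$, which is correct because $|\ip\xi x|\le d\Lambda_0=d2^{-g}$. We now build probes of level $j$ from meters of level $j$, and meters of level $j+1$ from both.

\subsubsection*{From Meters to Probes}

A \emph{level-$j$ probe} of $x_i$ accepts any real frequency $s$ with $|s|\le\min\{2^{2r(j+1)},2^{\lceil L\rceil}\}$, and works as follows.
\begin{enumerate}
\item \textsc{Prepare} a $(j,i)$-meter.
\item Discard examples until one arrives with $|a_i|\ge1$ and $|a_m|\le2^{-2r-g}$ for all $m\ne i$. We say that this example is \emph{accepted}.
\item While this example is visible, put $\lambda=s/a_i$ and $\xi=se_i-\lambda a$. Store $\lambda b\bmod1$ rounded to $g+h$ bits, and \textsc{Load}$(\xi)$.
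\item \textsc{Finish} the meter, and return the sum of its output and the stored number, modulo one.
\end{enumerate}
The vector in step 3 is admissible, since $\xi_i=0$ and $|\xi_m|\le|s|2^{-2r-g}\le\Lambda_j$. We have
\[
s\,x_i=\lambda b-\lambda\eta+\ip\xi x .
\]
The output is therefore congruent to $sx_i+Z+Z'$, where $Z'$ is the rounding error in step 3 and $Z$ is the signed error of the meter minus $\lambda\eta$. Here $|Z'|\le2^{-g-h}\le2^{-h}/64$. Also $|\lambda\eta|\le2^{\lceil L\rceil}\eps/128\le1/64$, so $|Z|\le1/32$ by \eqref{eq:params}.

For fixed $x$, the error $Z$ is determined by $(\lambda,\xi,\eta)$ and the examples offered to the meter in steps 1 and 4, which are independent of the accepted example. Replacing $(s,a_i)$ by $(-s,-a_i)$ changes neither $\lambda$ nor $\xi$, and the distribution of the accepted $a$ is invariant under $a_i\mapsto-a_i$. Hence $Z$ has the same distribution for $s$ and $-s$.

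\subsubsection*{From Probes to Meters}

A $(j+1,i)$-meter has a table with one cell of $r+g+3$ bits for each of the $d-1$ indices $m\neq i$. It also has a $(g+3)$-bit accumulator $\alpha$, in which addition is modulo one. All refinements below use level-$j$ probes with $h=0$.

\medskip
\noindent\textsc{Prepare}. For each $m\ne i$ in turn, run $(r+g)$-step refinement of $\Lambda_jx_m$, with cell $m$ as the register. Call the result $y_m$. Then \textsc{Prepare} a $(j,i)$-meter.

\medskip
\noindent\textsc{Load}$(\xi)$. Since $|\xi_m|\le2^{2r}\Lambda_j$, division with remainder gives
\[
\xi_m=2^r\Lambda_j\,\hi_m+\Lambda_j\,\lo_m+\xi_m',
\]
where $\hi_m$ and $\lo_m$ are integers with $|\hi_m|\le2^r$ and $0\le\lo_m<2^r$, and $0\le\xi'_m<\Lambda_j$. Put $\xi_i'=0$. Set $\alpha$ to $\sum_{m\ne i}\lo_m\,y_m\bmod1$, rounded to $g+3$ bits. \emph{Overwrite} $y_m$ by $\hi_m$ in each cell $m$. Then \textsc{Load}$(\xi')$ into the $(j,i)$-meter.

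\medskip
\noindent\textsc{Finish}. First \textsc{Finish} the $(j,i)$-meter, add its output to $\alpha$, and release its memory. Then, for each $m\ne i$ in turn, run $g$-step refinement of $2^r\Lambda_j\hi_m\,x_m$ and add the result to $\alpha$. Return $\alpha$.

\begin{lem}\label{lem:meter}
If $2r(j+1)\le\lceil L\rceil$, these operations form a $(j+1,i)$-meter.
\end{lem}

\begin{proof}
Every frequency used has absolute value at most $2^g2^{2r}\Lambda_j=2^{2r(j+1)}\le2^{\lceil L\rceil}$, so level-$j$ probes apply. Write
\[
\ip\xi x=\sum_{m\ne i}2^r\Lambda_j\hi_m\,x_m+\sum_{m\ne i}\lo_m\,(\Lambda_jx_m)+\ip{\xi'}x .
\]
Each term of the first sum is approximated modulo one with error $2^{-g-3}$ during \textsc{Finish}. The number $y_m$ approximates $\Lambda_jx_m$ modulo one with error $2^{-r-g-3}$. As $\lo_m$ is an integer in $[0,2^r)$, the product $\lo_my_m$ approximates the corresponding term of the second sum modulo one with error $2^{-g-3}$. Rounding $\alpha$ adds at most $2^{-g-3}$, and the $(j,i)$-meter handles the last term. The total error is at most $(2d-1)2^{-g-3}+(j+1)d2^{-g}\le(j+2)d2^{-g}$.
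\end{proof}

\subsubsection*{Counting Bits and Examples}

\begin{lem}\label{lem:cost}
A level-$j$ probe uses $(d-1)rj+O(h+d\Delta)$ bits, apart from the description of its frequency, and reads $2^{O(\Delta)}$ examples in expectation.
\end{lem}

\begin{proof}
A meter of level $j+1$ completes its first group of probes before preparing its $(j,i)$-meter, and starts its second group after releasing that meter. So at most one meter and one probe of each level are active at any time. The \textsc{Load} operations of all levels below an accepting probe take place within a single transition, so no vector $\xi$ is ever stored.

Each meter of positive level has a table of $(d-1)(r+g+3)$ bits. Its accumulator, its refinement register in \textsc{Finish}, its indices and loop counters, and the number stored by the probe that it calls take $O(\log(dL))$ bits in all. The frequency of that probe is a function of the table and the counters. Summing over the $j$ positive levels, and adding the number stored by the outermost probe, we get $(d-1)rj+O(h+(j+1)d\log(dL))$ bits. By \eqref{eq:params} this is the claimed bound.

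Let $c_j$ be the number of examples accepted during a level-$j$ probe, including all its recursive calls. Then $c_0=1$, and the meter of the probe accounts for $c_j-1$ of them. Hence
\[
c_{j+1}=1+(c_j-1)+(d-1)\big((r+g+1)+(g+1)\big)c_j\le d(r+2g+2)\,c_j ,
\]
and $\log c_j=O(j\log(dL))=O(\Delta)$. A standard Gaussian $G$ satisfies $\Pr[|G|\ge1]\ge1/4$ and $\Pr[|G|\le u]\ge u/2$ for $0\le u\le1$. The expected wait for each accepted example is therefore at most $4\cdot2^{(2r+g+1)(d-1)}=2^{O(\Delta)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Use a probe of level $j=\max\{0,\lfloor t/(2r)\rfloor\}$. Then $2^t\le2^{2r(j+1)}$ and $rj\le\max\{0,t/2\}$. The properties of $Z$ and $Z'$ were shown above, and Lemma~\ref{lem:cost} gives the resource bounds.
\end{proof}

\section{Bounding the Distance Between Computation Paths}\label{sec:paths}

In this section we prove Lemma~\ref{lem:paths}. For a vertex $v$ and a vertex $u$ of the next layer, let
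\[
p_{vu}(x)=\Pr\big[f_v(a,\ip ax+\eta)=u\big].
\]
The next lemma, proved in Section~\ref{sec:ridge}, splits these functions into a smooth part and a small remainder.

\begin{lem}\label{lem:ridge}
For every vertex $v$ and $0<\kappa\le1$ there is a decomposition $p_{vu}=\sigma_{vu}+\rho_{vu}$ on the ball of radius $2$, with $\sigma_{vu}$ smooth on $\R^d$, such that
\begin{gather}
\sum_u\ \sup_{|z|\le\kappa}\big|\partial_1^2\sigma_{vu}(x+ze_1)\big|=O(\kappa^{-2})\qquad\text{for every }x,\label{eq:smooth}\\
\sum_u\frac1{V_d}\int_{\norm x\le2}\rho_{vu}(x)^2\,dx\le3\,(3d)^d\varphi(\kappa).\label{eq:rough}
\end{gather}
\end{lem}

The Hellinger distance involves the square roots of the transition probabilities, which may be tiny. For a nonnegative function, a bound on the second derivative controls the slope of the square root \citep{glaeser}. We need a version that tolerates the remainder.

\begin{lem}\label{lem:sqrt}
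Let $0<\tau\le\kappa$, and let $p=\sigma+\rho$ be nonnegative on $[0,\kappa]$, with $|\sigma''|\le S$ there. If $p(0)>p(\tau)$, then
\[
\big(\sqrt{p(0)}-\sqrt{p(\tau)}\big)^2\le\frac{16\tau^2}{\kappa^2}\,p(0)+4\tau^2S+2|\rho(0)|+2\sum_{j\ge0:\ 2^j\tau\le\kappa}2^{-j}|\rho(2^j\tau)| .
\]
\end{lem}

\begin{proof}
Let $D=p(0)-p(\tau)$, so that $0<D\le p(0)$. The left side is at most $D^2/p(0)$. Let $K\ge2$ be the power of two with $2p(0)/D\le K<4p(0)/D$.

\medskip
\noindent\emph{Case 1: $K\tau>\kappa$.} Then $D<4p(0)/K<4p(0)\tau/\kappa$, so $D^2/p(0)\le16p(0)\tau^2/\kappa^2$.

\medskip
\noindent\emph{Case 2: $K\tau\le\kappa$.} Let $\mathcal If=f(\tau)-(1-\frac1K)f(0)-\frac1Kf(K\tau)$ be the error at $\tau$ of linear interpolation between $0$ and $K\tau$. Since $p(K\tau)\ge0$,
\[
\mathcal Ip\le-D+p(0)/K\le-D/2 .
\]
On the other hand, $|\mathcal I\sigma|\le SK\tau^2/2\le2S\tau^2p(0)/D$. Therefore $D/2\le2S\tau^2p(0)/D+|\mathcal I\rho|$. Multiplying by $2D/p(0)\le2$ gives
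\[
D^2/p(0)\le4\tau^2S+2\big(|\rho(0)|+|\rho(\tau)|+|\rho(K\tau)|/K\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
Fix a layer, and put $R(x)=\max_v\sum_u|\rho_{vu}(x)|$, with the maximum over its vertices. By Cauchy--Schwarz, $R^2\le w\sum_v\sum_u\rho_{vu}^2$. For any fixed $|z|\le1$, the point $x+ze_1$ lies in the ball of radius $2$ and has density at most $1/(\beta V_d)$. So \eqref{eq:rough} gives
\begin{equation}\label{eq:R}
\E_x\,R(x+ze_1)\le\big(\E_x\,R(x+ze_1)^2\big)^{1/2}\le w\sqrt{3(3d)^d\varphi(\kappa)/\beta}.
\end{equation}

Write $x'=x+\tau e_1$. If $p_{vu}(x)>p_{vu}(x')$, apply Lemma~\ref{lem:sqrt} to $z\mapsto p_{vu}(x+ze_1)$. If $p_{vu}(x)<p_{vu}(x')$, apply it to $z\mapsto p_{vu}(x'-ze_1)$. In both cases all the points involved are within $\kappa$ of $x$. Summing over $u$, and using \eqref{eq:smooth} and $\sum_up_{vu}=1$, we obtain
\[
\max_vH^2\big(p_{v\cdot}(x),p_{v\cdot}(x')\big)\le O(\tau^2/\kappa^2)+\sum_zc_z\,R(x+ze_1).
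\]
The finitely many shifts $z\in[-\kappa,\kappa]$ and the weights $c_z\ge0$ depend only on $\tau$ and $\kappa$, and $\sum_zc_z\le12$. By \eqref{eq:R}, the right side has expectation $O\big(\tau^2/\kappa^2+w\sqrt{(3d)^d\varphi(\kappa)/\beta}\big)$.

It remains to add up the layers. Recall that $1-\frac12H^2(P,P')=\sum_u\sqrt{P(u)P'(u)}$. Given the true vector, the computation path is a Markov chain with a fixed start. Let $H_t^2$ denote the maximum above for layer $t$. Summing out the vertices of the path from last to first gives
\[
1-\tfrac12H^2(P_x,P_{x'})\ge\prod_{t<n}\big(1-\tfrac12H_t^2\big)\ge1-\tfrac12\sum_{t<n}H_t^2 .
\]
Taking the expectation over $x$ proves the lemma.
\end{proof}

\section{Smoothing Theorem for Averages of Ridge Functions}\label{sec:ridge}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
We fix $v$ and omit it from the subscripts. Let $\theta=a/\norm a$, with $\theta=e_1$ if $a=0$. For $t\in\R$ define
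\[
F_u(\theta,t)=\Pr\big[f_v(a,\norm a\,t+\eta)=u\ \big|\ \theta\big]\cdot\mathbf 1(|t|\le2).
\]
Then $p_u(x)=\E_\theta F_u(\theta,\ip\theta x)$ for $\norm x\le2$. Moreover $F_u\ge0$ and $\sum_uF_u(\theta,t)=\mathbf 1(|t|\le2)$.

Fix a real even Schwartz function $\psi$ on $\R$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$, and let $\psi_\kappa(t)=\psi(t/\kappa)/\kappa$. With convolutions and Fourier transforms taken in the variable $t$, put $G_u=F_u-F_u*\psi_\kappa$ and
\[
\sigma_u(x)=\E_\theta\,(F_u*\psi_\kappa)(\theta,\ip\theta x),\qquad\rho_u(x)=\E_\theta\,G_u(\theta,\ip\theta x).
\]

We first prove \eqref{eq:smooth}. The function $\Psi(t)=\sup_{|t'-t|\le1}|\psi''(t')|$ is integrable. Since $|\theta_1|\le1$,
\[
\sup_{|z|\le\kappa}|\partial_1^2\sigma_u(x+ze_1)|\le\kappa^{-3}\,\E_\theta\int F_u(\theta,t)\,\Psi\Big(\frac{\ip\theta x-t}\kappa\Big)\,dt .
\]
The sum of the right side over $u$ is at most $\kappa^{-2}\int\Psi$.

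We now prove \eqref{eq:rough}. We have $\hat G_u(\theta,\omega)=(1-\hat\psi(\kappa\omega))\hat F_u(\theta,\omega)$. This vanishes for $|\omega|\le1/\kappa$, and by Plancherel's theorem
\begin{equation}\label{eq:energy}
\sum_u\int|\hat G_u(\theta,\omega)|^2d\omega\le\sum_u\int F_u(\theta,t)^2dt\le4 .
\end{equation}
Let $U$ be the uniform probability density on the ball of radius $1/12$ in $\R^d$, so that $U\le12^d/V_d$. Its inverse Fourier transform $\chi(x)=\int U(\zeta)\cos(2\pi\ip\zeta x)\,d\zeta$ belongs to $L^2$, and $\chi(x)\ge\cos(\pi/3)=1/2$ for $\norm x\le2$. We claim that
\[
\widehat{\chi\rho_u}(\xi)=\E_\theta\int_{|\omega|>1/\kappa}\hat G_u(\theta,\omega)\,U(\xi-\omega\theta)\,d\omega .
\]
For a single $\theta$, rotate $\theta$ to $e_1$; the identity is then the formula for the Fourier transform of a product in the first variable. The functions $\chi(x)G_u(\theta,\ip\theta x)$ are bounded in $L^2(\R^d)$ uniformly in $\theta$, because $G_u$ is bounded. So the identity may be averaged over $\theta$, which proves the claim.

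By Cauchy--Schwarz,
\[
|\widehat{\chi\rho_u}(\xi)|^2\le\Big(\E_\theta\int_{|\omega|>1/\kappa}U(\xi-\omega\theta)\,d\omega\Big)\Big(\E_\theta\int|\hat G_u(\theta,\omega)|^2\,U(\xi-\omega\theta)\,d\omega\Big).
\]
Consider the first factor. For each $\theta$, the set of $\omega$ with $\norm{\xi-\omega\theta}\le1/12$ has length at most $1/6$. If this set contains some $\omega$ with $|\omega|>1/\kappa$, then $\xi\ne0$ and $\norm{\theta-\xi/\omega}\le\kappa$. In that case $\theta$ is within $\kappa$ of the line through $\xi$, which happens with probability at most $\varphi(\kappa)$. The first factor is therefore at most $12^d\varphi(\kappa)/(6V_d)$ for every $\xi$.

Integrate over $\xi$ and sum over $u$. Plancherel's theorem and \eqref{eq:energy} give
\[
\sum_u\int_{\norm x\le2}\rho_u^2\le4\sum_u\int(\chi\rho_u)^2\le4\cdot\frac{12^d\varphi(\kappa)}{6V_d}\cdot4\le\frac{3\cdot12^d\varphi(\kappa)}{V_d}.
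\]
Dividing by $V_d$ and using $V_d^{-2}\le(d/4)^d$ yields \eqref{eq:rough}.
\end{proof}

\section{Separating Gaussian and Integer Features}

In this section we prove Theorem~\ref{thm:sep}. In part (a) the learner need only succeed on the sphere, which has volume zero. The noise forces it to behave similarly on a thin neighborhood of the sphere, and this is enough for Lemma~\ref{lem:paths}.

\begin{proof}[Proof of Theorem~\ref{thm:sep}(a)]
Let $\gamma=\delta/(20n)$ and $r_0=\sqrt{1-4\eps^2}\ge1/2$. Take $x=(x_1,y)$ uniform on the set
\[
-2\eps\le x_1\le-2\eps+\gamma,\qquad r_0-\gamma\le\norm y\le r_0 .
\]
This set lies in the unit ball and has volume at least $\gamma^2r_0^{d-2}V_{d-1}$. As $V_d\le2V_{d-1}$, we may take $\beta=2^{-d}\gamma^2$.

Let $\tau=4\eps$. The points $x$ and $x+\tau e_1$ are within $2\gamma$ of unit vectors with first coordinates $-2\eps$ and $2\eps$ respectively. The path distributions at those two unit vectors have total variation distance at least $1/3$. Moving the true vector by $z$ changes the distribution of one example by at most $\E|\ip az|/(2\delta)\le\norm z/(2\delta)$ in total variation. Hence $P_x$ and $P_{x+\tau e_1}$ have total variation distance at least $1/3-2n\gamma/\delta\ge1/5$.

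Let $\kappa=C_3\eps\sqrt n$, with $C_3\ge4$ large enough that $C_0n\tau^2/\kappa^2\le1/50$. If $\kappa>1$, then $n=\Omega(\eps^{-2})$ and we are done. Otherwise Lemma~\ref{lem:paths} and \eqref{eq:cap} give $C_0nw\sqrt{(3d)^d\kappa^{d-1}/\beta}\ge1/50$. Since $\frac12\log(1/\beta)=\log n+O(d)$, this says that
\[
M\ge\frac{d-1}2\Big(L-\frac12\log n\Big)-2\log n-O(d\log d).
\]
Rearranging, $(d+7)\log n\ge2(d-1)L-4M-O(d\log d)$. As $L\le d/5$, it follows that $\log n\ge2L-4M/d-O(\log d)$.
\end{proof}

Part (b) is the case $Q=1$ of the following proposition, again because $L\le d/5$. The proposition shows more generally that the precision of the features limits the memory needed for each unwanted coefficient.

\begin{prop}\label{prop:integer}
Let the coordinates of $a$ be independent and uniform on $\{\pm1,\dots,\pm Q\}$, and let $|\eta|\le\eps/32$. For every $x$ in the unit ball, $x_1$ can be found to within $\pm\eps$ with probability at least $2/3$ using $O(d\log(dQ)+L)$ bits and $O(d\log(dQ/\eps))$ examples. Any learner that does so with $n$ examples needs
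\[
M\ge\frac{d-1}2\min\Big\{\log Q,\ \log\frac1{\eps\sqrt n}\Big\}-\log n-O(d\log d).
\]
\end{prop}

\begin{proof}
Let $T=\lceil\log(4dQ/\eps)\rceil$. The algorithm keeps a vector $y\in\Z^d$, an integer $t\le T$ and a number $z$, starting from $(e_1,0,0)$. It repeats the following step.
\begin{enumerate}
\item If $\norm y\le2dQ$ and $t=T$, output $z$.
\item If $\norm y\le2dQ$ and $t<T$, replace $(y,t)$ by $(2y,t+1)$.
\item If $\norm y>2dQ$, wait for an example with $|\ip ay|\ge Q\norm y/2$. Negate $(a,b)$ if necessary so that $\ip ay>0$. Replace $(y,z)$ by $(y-a,\,z+2^{-t}b)$, and round $z$ to a multiple of $\eps/(32dT)$.
\end{enumerate}
Apart from noise and rounding, every step preserves the identity $x_1=z+2^{-t}\ip yx$. In step 3,
\[
\norm{y-a}^2\le\norm y^2-Q\norm y+dQ^2\le\norm y^2-Q\norm y/2\le(\norm y-Q/4)^2 .
\]
So $\norm y\le4dQ$ throughout, and step 3 occurs at most $8d$ times for each $t$. It occurs only when $2^t>2dQ$, because $2^{-t}\norm y$ starts at one and never increases. The noise therefore contributes at most $8d\cdot\frac2{2dQ}\cdot\frac\eps{32}\le\eps/4$ to $z$. Rounding contributes at most $\eps/4$. At the end $2^{-T}|\ip yx|\le\eps/2$, so the output is correct.

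The identity also shows that $|z|\le3$ throughout, so the state fits in $O(d\log(dQ)+L)$ bits. For a unit vector $u$ we have $\E\ip au^2\ge Q^2/3$ and $\E\ip au^4\le3Q^4$. By the Paley--Zygmund inequality, $|\ip au|\ge Q/2$ with probability at least $1/432$. The expected number of examples is thus $O(dT)$, and we stop the algorithm after three times this bound.

For the lower bound, consider the line spanned by a vector $u$, and assume by symmetry that $u_1$ is its largest coordinate in absolute value. If $a$ is within $\kappa\norm a\le\kappa\sqrt d\,Q$ of this line, then $|a_m-a_1u_m/u_1|\le2\kappa\sqrt d\,Q$ for each $m\ge2$. Given $a_1$, this leaves at most $4\kappa\sqrt d\,Q+1$ of the $2Q$ values for each $a_m$. Hence $\varphi(\kappa)\le(2\kappa\sqrt d+1/(2Q))^{d-1}$, and Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\end{document}
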